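# Attention with Markov, without the Hessian: A Short Proof of the Bad Local Minimum Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chains are a tractable test case for next-token prediction with transformers. The main theorem of Makkuva et al. (arXiv:2402.04161) concerns a weight-tied single-layer transformer and a binary chain whose switching probabilities satisfy $p+q>1$. It says that the loss has a bad local minimum at which the model predicts the unigram distribution. We prove this theorem in full by bounding the cross-entropy from below by one tangent line. Local minimality then reduces to the sign of the covariance of two consecutive tokens, and no gradient or Hessian of the network is computed. The argument also closes a gap in the original proof. It gives the companion results on global minima and saddle points, applies at every depth, and yields the switching threshold $(S-1)/S$ for the symmetric chain on $S$ states.

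## 1 Introduction

Transformers [8] are often studied on Markovian data, where the optimal predictor is known exactly. In this setting Makkuva et al. [4] observed that a single-layer model with tied weights can fail to learn even a two-state chain. Training stalls at the stationary distribution (the unigram), although the model can represent the transition kernel (the bigram). Their main theorem [4, Thm. 2] accounts for this: if $p+q>1$, the unigram is realized at a local minimum that is not global.

Their proof derives a gradient formula, computes the Hessian block by block, and shows by a Schur complement that one block is positive definite. The full Hessian is singular, so a further argument along lines is needed, and that argument is incomplete (Remark 2). Yet the hypothesis $p+q>1$ says only that consecutive tokens are negatively correlated. This suggests a question: *does local minimality follow directly from that negative correlation?*

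It does. By convexity, a model can beat the unigram only if its logit is positively correlated with the next token at some position. Near the unigram, weight tying makes the logit essentially an increasing function of the current token, so the correlation has the wrong sign.

Our contributions are:

- A short, complete proof of the bad local minimum theorem, in the full parameter space and for the whole family of points constructed in [4] (Thm. 2).
- Proofs of the other two theorems of [4] from the same elementary inequality (Thms. 1 and 3).
- Two by-products: the multi-state threshold left open in [4] (Thm. 4), and the persistence of the bad minimum at every depth (Cor. 1).

**Notation.** Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $x_1^n=(x_1,\dots,x_n)$. Let $\phi(t)=\log(1+e^t)$, so that $\sigma=\phi'$ is the sigmoid. Shannon entropy is $H$, and $h(s)=-s\log s-(1-s)\log(1-s)$. A quantity is *deterministic* if it does not depend on the tokens; it may depend on the parameters and the position.

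## 2 Background

We recall the model and the data of [4].

### 2.1 Transformers

For tokens $x_n\in\{0,1\}$ and positions $1\le n\le N$, the network computes

$$
\begin{aligned}
\mathbf x_n&=x_n\mathbf e+\mathbf p_n\in\mathbb R^d, &&\text{(Embedding)}\\
\mathbf y_n&=\mathbf x_n+\mathbf W_O\textstyle\sum_{i\le n}\mathrm{att}_{n,i}\,\mathbf W_V\mathbf x_i, &&\text{(Attention)}\\
\mathbf z_n&=\mathbf y_n+\mathbf W_2\,\mathrm{ReLU}(\mathbf W_1\mathbf y_n), &&\text{(FF)}\\
\ell_n&=\langle\mathbf a,\mathbf z_n\rangle+b. &&\text{(Linear)}
\end{aligned}
$$

It predicts $x_{n+1}=1$ with probability $\sigma(\ell_n)$. The weights $\mathrm{att}_{n,i}$ are the softmax over $i\le n$ of $\langle\mathbf W_Q\mathbf x_n,\mathbf W_K\mathbf x_i\rangle/\sqrt d$. The matrices $\mathbf W_Q,\mathbf W_K,\mathbf W_V,\mathbf W_O^\top$ are $m\times d$, and $\mathbf W_1,\mathbf W_2^\top$ are $r\times d$, for any $d,m,r\ge1$.

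The vector $\boldsymbol\theta$ lists all the parameters, including the $\mathbf p_n$. Under *weight tying* [6], $\mathbf a=\mathbf e$ is a single parameter.

**Loss.** In terms of the logits, the next-token cross-entropy is

$$
L=\frac1N\sum_{n=1}^N L_n,\qquad L_n=\mathbb E\big[\phi(\ell_n)-x_{n+1}\ell_n\big].\tag{1}
$$

### 2.2 Markov chains

The tokens form a stationary Markov chain that moves from $0$ to $1$ with probability $p$ and from $1$ to $0$ with probability $q$, where $p,q\in(0,1)$. Each token has law $\boldsymbol\pi=(\pi_0,\pi_1)=(q,p)/(p+q)$. The error of the unigram prediction, $\delta_n=\pi_1-x_{n+1}$, satisfies

$$
\mathbb E\,\delta_n=0,\qquad|\delta_n|\le1,\qquad
\mathbb E[\delta_nx_n]=\pi_1^2-\pi_1(1-q)=\pi_0\pi_1(p+q-1)=:\gamma.\tag{2}
$$

## 3 Framework: A tangent line and a skip connection

We need one observation about the loss and one about the model.

**Loss.** For $s\in(0,1)$ and $t\in\mathbb R$,

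$$
0\le\phi(t)-st-h(s)\le\tfrac18\big(t-\sigma^{-1}(s)\big)^2.\tag{3}
$$

Indeed, the middle expression and its derivative in $t$ vanish at $t=\sigma^{-1}(s)$, and $0\le\phi''\le\frac14$. Take $s=\pi_1$ and $t=\ell_n$, and put $b_\pi=\sigma^{-1}(\pi_1)=\log(p/q)$. Taking expectations gives, for every $\boldsymbol\theta$,

$$
0\le L_n-H(\boldsymbol\pi)-\mathbb E[\delta_n\ell_n]\le\tfrac18\,\mathbb E\big[(\ell_n-b_\pi)^2\big].\tag{4}
$$

**Model.** Collecting the two residual branches, we have

$$
\mathbf z_n=x_n\mathbf e+\mathbf p_n+\mathbf W\mathbf u_n,\qquad
\mathbf W=[\,\mathbf W_O\ \ \mathbf W_2\,],\qquad
\mathbf u_n=\begin{bmatrix}\sum_{i\le n}\mathrm{att}_{n,i}\mathbf W_V\mathbf x_i\\ \mathrm{ReLU}(\mathbf W_1\mathbf y_n)\end{bmatrix}.\tag{5}
$$

For a fixed input, $\mathbf u_n$, $\mathbf z_n$ and $\ell_n$ are obtained from $\boldsymbol\theta$ by composing smooth maps and ReLUs. They are therefore Lipschitz in $\boldsymbol\theta$ on every bounded set. There are finitely many positions and inputs, so one Lipschitz constant serves for all of them.

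### 3.1 Single-layer transformers: Global minima

To call a local minimum bad, we first need the optimal loss $L_\star$.

**Theorem 1 (Global minimum; [4, Thm. 1]).** *For all $p,q\in(0,1)$, with or without weight tying, there is an explicit $\boldsymbol\theta_\star$ whose prediction is $\mathbb P(x_{n+1}=1\mid x_n)$. It is a global minimum and a stationary point of $L$, and its loss is $L_\star=H(x_{n+1}\mid x_n)$.*

*Proof sketch.* One ReLU unit makes the logit any prescribed affine function of $x_n$. Optimality and stationarity are the two sides of (3). The full proof is in App. A.1.

## 4 Single-layer transformers: Local optima

Call $\boldsymbol\theta_\pi$ a *unigram point* if

$$
\mathbf e=\mathbf a=0,\qquad\mathbf W=0,\qquad b=b_\pi,
$$

with $\mathbf p_n,\mathbf W_Q,\mathbf W_K,\mathbf W_V,\mathbf W_1$ arbitrary. These are exactly the points constructed in [4].

### 4.1 Tied weights: bad local minima

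**Theorem 2 (Bad local minimum; [4, Thm. 2]).** *Suppose that $p+q>1$ and that the weights are tied. Every unigram point $\boldsymbol\theta_\pi$ has the following properties.*

- *(i) $L(\boldsymbol\theta)\ge L(\boldsymbol\theta_\pi)>L_\star$ for all $\boldsymbol\theta$ in a ball of positive radius about $\boldsymbol\theta_\pi$.*
- *(ii) Its prediction is $\pi_1$ at every position and on every input.*
- *(iii) $L(\boldsymbol\theta_\pi)=H(\boldsymbol\pi)$.*
- *(iv) $L$ is differentiable at $\boldsymbol\theta_\pi$, and $\nabla L(\boldsymbol\theta_\pi)=0$.*

**Remark 1.** The proof gives a constant $K$ such that, on the unit ball about $\boldsymbol\theta_\pi$,

$$
L(\boldsymbol\theta)\ge H(\boldsymbol\pi)+\big(\gamma-K\|\mathbf W\|\big)\|\mathbf e\|^2.\tag{6}
$$

*Proof sketch.* By (5) and weight tying, $\ell_n$ is the sum of a deterministic term, the term $\|\mathbf e\|^2x_n$, and an error of size at most $K\|\mathbf W\|\|\mathbf e\|^2$. Substituting this in the left inequality of (4) and using (2) gives (6). The full proof is in App. A.2.

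**Remark 2 (The original argument).** The proof in [4, App. B.4] splits the parameters as $(\alpha,\beta)$ and deduces local minimality from three facts, stated here with the point moved to the origin:

1. The loss at $\beta=0$ has a local minimum at $\alpha=0$.
2. The loss at $\alpha=0$ is constant in $\beta$.
3. The gradient vanishes, and the Hessian is zero apart from a positive definite $\alpha$-block.

These facts do not suffice. The function $F(\alpha,\beta)=\alpha^2-\alpha\beta^2$, a variant of Peano's classical example, satisfies all three, yet $F(\beta^2/2,\beta)=-\beta^4/4$. The step that fails is the assertion that a point which is not a local minimum admits a straight ray of descent. Inequality (6) holds on a whole ball, so it excludes descent along curves too. The theorem of [4] is thus correct as stated.

### 4.2 Untied weights: saddle points

Without tying, the coefficient $\|\mathbf e\|^2$ of $x_n$ becomes $\langle\mathbf a,\mathbf e\rangle$, which can have either sign.

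**Theorem 3 (Saddle point; [4, Thm. 3] for $p+q>1$).** *Suppose that $p+q\ne1$ and that the weights are untied. Every unigram point satisfies (ii)–(iv) and is a saddle point: $L$ increases quadratically along one line through it and decreases quadratically along another.*

The proof is in App. A.3.

### 4.3 Multi-state chains: the threshold

Following [4, Sec. 4.3], consider the stationary chain on $\{0,\dots,S-1\}$, $S\ge2$, that stays in place with probability $1-p$ and otherwise moves to a uniformly chosen different state. The tied model has inputs $\mathbf x_n=\mathbf e_{x_n}+\mathbf p_n$, logits $\ell_{n,j}=\langle\mathbf e_j,\mathbf z_n\rangle+b_j$, and the softmax cross-entropy loss. A unigram point now has $\mathbf W=0$ and $\mathbf e_j=0$, $b_j=0$ for all $j$. Its loss is $\log S$.

**Theorem 4 (Switching threshold).** *If $p>(S-1)/S$, every unigram point is a local minimum that is not global. If $p<(S-1)/S$, the unigram points with all $\mathbf p_n=0$ are not local minima.*

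**Remark 3.** For $S=5$ the threshold is $0.8$. This is consistent with the experiments of [4], in which tied models learn the kernel at $p=0.6$ and get stuck at $p=0.9$.

*Proof sketch.* Repeat the proof of Thm. 2 with centered embeddings. The sign of the covariance is now that of the eigenvalue $1-pS/(S-1)$ of the kernel. The full proof is in App. B.

### 4.4 Does depth remove the local minimum?

**Corollary 1.** *Theorem 2 holds for any number of layers and heads of the form in Sec. 2.1, where $\mathbf W$ is the concatenation of all the output matrices $\mathbf W_O$ and $\mathbf W_2$.*

*Proof.* Stack in $\mathbf u_n$ the vectors that these matrices multiply. Then the identity for $\mathbf z_n$ in (5) and the Lipschitz property still hold, and $\mathbf u_n$ is deterministic when $\mathbf e=0$. Theorem 1 carries over on setting the additional output matrices to zero. App. A.2 uses nothing else about the layers. ∎

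The deeper models in [4] do reach the bigram in training. For this architecture, the reason cannot be that depth removes these local minima.

## 5 Related work

Theorems 1–3, the unigram points, and the use of rank-one weights to realize the kernel are due to Makkuva et al. [4]. Their follow-up [5] classifies critical points and studies gradient flow in a low-rank family with two or three scalar parameters. Minimality within that family does not by itself give minimality in the full space, which is what we prove. Soltan Mohammadi [7] extends the theorems of [4] to second-order chains and to attention-only models; we rely on the abstract of that thesis for this description. We know of no earlier proof of Thm. 2 that avoids the Hessian.

Certifying a local minimum through convexity in the network's output is an existing technique. Liang et al. [3] use a tangent-line bound to exhibit local minima with constant output in binary classification. Ding et al. [1] avoid Hessian computations by showing that all nearby outputs lie in a half-space. Both treat feed-forward networks on data chosen for the purpose, whereas here the data are given and the sign comes from weight tying. Viewing a residual network with small branches as a perturbation of the identity is also standard; see Hardt and Ma [2]. Our step is to combine these ideas by comparing each $\boldsymbol\theta$ with the same network with its token embedding erased. This makes the error proportional to $\|\mathbf e\|^2$, like the main term.

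## 6 Conclusion and open questions

The bad local minimum of [4] follows from a tangent line, a Lipschitz bound and one covariance. The proof does not use the form of the attention weights or the number of layers. Like the theorem itself, it concerns the landscape of a model without layer normalization. It leaves open what a final layer normalization changes, and how the probability that training reaches these minima depends on depth.

## Appendix

**Organization.** App. A proves Thms. 1–3 from (1)–(5). App. B proves Thm. 4 and is not needed for the main theorem.

## A Proofs for binary chains

### A.1 Proof of Theorem 1

Let $s_n=\mathbb P(x_{n+1}=1\mid x_n)$. Take a unit vector $\mathbf v\in\mathbb R^d$, let $\mathbf w=(1,0,\dots,0)^\top\in\mathbb R^r$, and put $\kappa=\log\frac{(1-p)(1-q)}{pq}$. Define $\boldsymbol\theta_\star$ by

$$
\mathbf e=\mathbf a=\mathbf v,\qquad\mathbf W_1=\mathbf w\mathbf v^\top,\qquad\mathbf W_2=(\kappa-1)\mathbf v\mathbf w^\top,\qquad b=\log\tfrac p{1-p},
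$$

with all other parameters zero. Then $\mathbf z_n=\kappa x_n\mathbf v$, so $\ell_n=b+\kappa x_n=\sigma^{-1}(s_n)$ and the prediction is $s_n$.

By the Markov property, $L_n=\mathbb E[\phi(\ell_n)-s_n\ell_n]$. Hence (3) with $s=s_n$ gives, for every $\boldsymbol\theta$,

$$
0\le L_n(\boldsymbol\theta)-H(x_{n+1}\mid x_n)\le\tfrac18\,\mathbb E\big[(\ell_n(\boldsymbol\theta)-\ell_n(\boldsymbol\theta_\star))^2\big].
$$

So $\boldsymbol\theta_\star$ is a global minimum with the stated loss. Since $\ell_n$ is Lipschitz near $\boldsymbol\theta_\star$, the right side is $O(\|\boldsymbol\theta-\boldsymbol\theta_\star\|^2)$, and so $\nabla L(\boldsymbol\theta_\star)=0$. ∎

### A.2 Proof of Theorem 2

**(ii) and (iii).** At $\boldsymbol\theta_\pi$ every logit is $b_\pi$. The prediction is therefore $\pi_1$, and the loss is $H(\boldsymbol\pi)$.

**(i).** Let $B$ be the closed unit ball about $\boldsymbol\theta_\pi$, and let $K\ge1$ be a common Lipschitz constant on $B$ for the maps $\boldsymbol\theta\mapsto\mathbf u_n$.

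Given $\boldsymbol\theta\in B$, replace $\mathbf e$ by $0$ and keep the other parameters. The new point lies in $B$, at distance $\|\mathbf e\|$ from $\boldsymbol\theta$. The value $\mathbf u_n^\circ$ of $\mathbf u_n$ there is deterministic, because the tokens enter the network only through the products $x_i\mathbf e$. By (5) and $\mathbf a=\mathbf e$,

$$
\ell_n=\underbrace{b+\langle\mathbf e,\ \mathbf p_n+\mathbf W\mathbf u_n^\circ\rangle}_{\text{deterministic}}\ +\ \|\mathbf e\|^2x_n\ +\ \langle\mathbf e,\ \mathbf W(\mathbf u_n-\mathbf u_n^\circ)\rangle .
$$

Since $\|\mathbf u_n-\mathbf u_n^\circ\|\le K\|\mathbf e\|$, the last term has absolute value at most $K\|\mathbf W\|\|\mathbf e\|^2$. Multiply by $\delta_n$ and take expectations, applying the three facts in (2) to the three terms. With the left inequality of (4), this gives

$$
L_n-H(\boldsymbol\pi)\ \ge\ \mathbb E[\delta_n\ell_n]\ \ge\ \gamma\|\mathbf e\|^2-K\|\mathbf W\|\|\mathbf e\|^2 .
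$$

Averaging over $n$ proves (6). Now $0<\gamma<1$ and $\|\mathbf W\|\le\|\boldsymbol\theta-\boldsymbol\theta_\pi\|$, so $L(\boldsymbol\theta)\ge H(\boldsymbol\pi)$ whenever $\|\boldsymbol\theta-\boldsymbol\theta_\pi\|\le\gamma/K$.

As $\gamma\neq0$, the tokens $x_n$ and $x_{n+1}$ are dependent. Hence $H(\boldsymbol\pi)>H(x_{n+1}\mid x_n)=L_\star$.

**(iv).** Since $\mathbf z_n$ is continuous and $\|\mathbf e\|\le\|\boldsymbol\theta-\boldsymbol\theta_\pi\|$,

$$
\ell_n=b+\langle\mathbf e,\mathbf z_n(\boldsymbol\theta_\pi)\rangle+o(\|\boldsymbol\theta-\boldsymbol\theta_\pi\|).
$$

Thus each logit, and hence $L$, is differentiable at $\boldsymbol\theta_\pi$, even if some ReLU is at its kink. The gradient vanishes because $\boldsymbol\theta_\pi$ is a local minimum. ∎

### A.3 Proof of Theorem 3

Properties (ii) and (iii) hold as before. Put $\varepsilon=\|\boldsymbol\theta-\boldsymbol\theta_\pi\|\le1$. By the Lipschitz property, $\ell_n-b_\pi=O(\varepsilon)$, and $\ell_n$ is within $O(\varepsilon^2)$ of the deterministic quantity $b+\langle\mathbf a,\mathbf z_n(\boldsymbol\theta_\pi)\rangle$. So (2) and (4) give $L-H(\boldsymbol\pi)=O(\varepsilon^2)$, which proves (iv).

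Fix a unit vector $\mathbf v$ and a real $\eta$. Move from $\boldsymbol\theta_\pi$ along the line $\mathbf e=t\mathbf v$, $\mathbf a=\eta t\mathbf v$, with the other parameters fixed. On this line $\ell_n=b_\pi+\eta t\,(\langle\mathbf v,\mathbf p_n\rangle+tx_n)$. By (2) and (4), for $|t|\le1$,

$$
\big|L-H(\boldsymbol\pi)-\gamma\eta t^2\big|\le C\eta^2t^2,\qquad C=\tfrac18\big(1+\max_n\|\mathbf p_n\|\big)^2 .
$$

Since $\gamma\ne0$, the choices $\eta=\pm\gamma/(2C)$ give the two required lines. ∎

## B Proof of Theorem 4

Put $\lambda=1-pS/(S-1)$. The kernel is $\lambda\mathbf I+\frac{1-\lambda}S\mathbf 1\mathbf 1^\top$. So any scalars or vectors $g_j$ with $\sum_jg_j=0$ satisfy

$$
\mathbb E\,g_{x_{n+1}}=0,\qquad\mathbb E[g_{x_{n+1}}\mid x_n]=\lambda g_{x_n}.\tag{7}
$$

**Local minimality for $\lambda<0$.** Let $\bar{\mathbf e}$ be the mean of the $\mathbf e_j$, let $\tilde{\mathbf e}_j=\mathbf e_j-\bar{\mathbf e}$, and let $\tau^2=\sum_j\|\tilde{\mathbf e}_j\|^2$. By Jensen's inequality, $\log\sum_j\exp\ell_{n,j}\ge\log S+\frac1S\sum_j\ell_{n,j}$. Since $x_{n+1}$ is uniform, the biases cancel in expectation and

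$$
L_n=\mathbb E\Big[\log\sum_j\exp\ell_{n,j}-\ell_{n,x_{n+1}}\Big]\ge\log S-\mathbb E\langle\tilde{\mathbf e}_{x_{n+1}},\mathbf z_n\rangle .
$$

Take $B$ and $K$ as in App. A.2. Given $\boldsymbol\theta\in B$, replace every $\mathbf e_j$ by $\bar{\mathbf e}$. This orthogonal projection fixes the unigram point, so the new point lies in $B$, at distance $\tau$ from $\boldsymbol\theta$. The value $\mathbf u_n^\circ$ there is deterministic, and

$$
\mathbf z_n=(\bar{\mathbf e}+\mathbf p_n+\mathbf W\mathbf u_n^\circ)+\tilde{\mathbf e}_{x_n}+\mathbf W(\mathbf u_n-\mathbf u_n^\circ),\qquad\|\mathbf u_n-\mathbf u_n^\circ\|\le K\tau .
$$

Using (7) and $\|\tilde{\mathbf e}_j\|\le\tau$, we obtain

$$
L\ge\log S+\big(-\lambda/S-K\|\mathbf W\|\big)\tau^2 .
$$

For $\lambda<0$ this is at least $\log S$ near the unigram point.

**Points of smaller loss.** Let $(g_j)=(1,-1,0,\dots,0)$, and take $\mathbf v,\mathbf w$ as in App. A.1. For $t>0$ and fixed real $\mu$, set

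$$
\mathbf e_j=tg_j\mathbf v,\quad\mathbf p_n=0,\quad b_j=0,\quad\mathbf W_O=0,\quad\mathbf W_1=\mathbf w\mathbf v^\top,\quad\mathbf W_2=-\mu\mathbf v\mathbf w^\top .
$$

The logits are $\ell_{n,j}=t^2g_j\,(g_{x_n}-\mu\,\mathrm{ReLU}(g_{x_n}))$. They sum to zero over $j$, so $\log\sum_j\exp\ell_{n,j}=\log S+O(t^4)$. By (7),

$$
L=\log S-(2-\mu)\lambda t^2/S+O(t^4).
$$

If $\lambda<0$, take $\mu=3$. Then $L<\log S$ for small $t$, so no unigram point is a global minimum.

If $\lambda>0$, take $\mu=0$. Again $L<\log S$ for small $t$. Now $\mathbf W=0$, so $\mathbf W_1,\mathbf W_Q,\mathbf W_K,\mathbf W_V$ can be given any values without changing $L$. As $t\to0$, such points therefore approach any prescribed unigram point with all $\mathbf p_n=0$, and that point is not a local minimum. ∎
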